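\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\WADD}[2]{\mathrm{WADD}^{#1}(#2)}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Short Proof of Asymptotic Minimax Optimality in Quickest Detection of a Change in the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Liang and Veeravalli. The theorem concerns bounded observations with a known pre-change distribution, and says that an exponentially tilted CUSUM test is asymptotically minimax for detecting a rise of the mean to a given level or beyond. Its difficult part is the lower bound on the delay of an arbitrary test, which the original proof takes from the literature. We obtain this bound by applying Jensen's inequality once and summing a geometric series. The proof needs no division of time into blocks, law of large numbers, renewal theory or optimal stopping, and it gives explicit bounds at every false alarm rate. A variant of the argument shows that the delay of the test is within an explicit additive constant of the minimax delay.
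\end{abstract}

\section{Introduction}

In Quickest Change Detection (QCD), the distribution of a data stream switches at an unknown time, and a stopping rule must trade its reaction time against its rate of false alarms. Liang and Veeravalli \cite{lv} considered observations in $[0,1]$ whose pre-change distribution is known, and whose post-change distribution is known only to have mean at least $\eta$. Their main result \cite[Thm.~III.1]{lv} is that Page's Cumulative Sum (CUSUM) test \cite{page}, tuned to an exponential tilt of the pre-change distribution, is asymptotically minimax as the false alarm rate tends to zero.

Their proof minimizes a Kullback--Leibler (KL) divergence by means of G\^ateaux derivatives and a generalized Kuhn--Tucker theorem. It then invokes a theorem of Molloy and Ford \cite{molloy} on weakly stochastically bounded classes. The longer version \cite{lv2} takes the same route. Behind these reductions lies the classical lower bound on the delay for a known pair of distributions, and a self-contained proof has to establish that bound as well.

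There are three main approaches to it. Lorden \cite{lorden} divides time into random cycles and applies Wald's bound on the sample size of a sequential test within them. Moustakides \cite{moustakides} proves that CUSUM is exactly optimal by solving an optimal stopping problem. The simplest approach we know of is due to Lai \cite{lai}. It finds a window in which a false alarm is unlikely, splits the event of stopping there according to the size of the likelihood ratio, and applies a maximal form of the law of large numbers. Ram and Ramdas \cite[Sec.~2]{ram} use this method in their recent study of bounded means with a composite pre-change class. A brief block argument of Ramdas \cite[Sec.~2]{ramdas} also bounds the mean time to false alarm in terms of the delay, but its blocks are more than twice as long as the delay, and it does not give the sharp constant.

Our proof draws on two older ideas. The first is the combination of Jensen's inequality with Wald's identity, which underlies Wald's sample size bound \cite{wald}. The second is to sum over all change-points, each weighted by the probability that the test is still running, as in \cite{moustakides,pt}. The step that we have not found in earlier work is to join the two through an exponentially discounted delay, whose sum over change-points is bounded on every sample path. The paper contributes the following:
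\begin{enumerate}
\item We prove the lower bound for all stopping times in a few lines, as a non-asymptotic inequality.
\item We combine it with standard false alarm and delay estimates, also proved here, to obtain \cite[Thm.~III.1]{lv} in full without solving any optimization problem.
\item Separately, we bound the excess of the test's delay over the minimax delay by an explicit constant.
\end{enumerate}

\section{Problem Statement}

Fix a distribution $P_0$ on $[0,1]$ with mean $\mu_0$, and a level $\eta>\mu_0$. The post-change class is
\begin{equation}
\mc{P}_1:=\{P \text{ on } [0,1] : \E^{P}[X]\ge\eta\}.
\end{equation}
Under $\Prob_\nu^{P_1}$ the observations $X_1,X_2,\dots$ are independent, with $X_i\sim P_0$ for $i<\nu$ and $X_i\sim P_1$ for $i\ge\nu$. Under $\Prob_\infty$ they are i.i.d.\ with law $P_0$. Let $\mc{F}_t$ be generated by $X_1,\dots,X_t$ and, if desired, an independent randomization. We write $\E[Y;A]$ for $\E[Y\mathbf{1}_A]$.

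For a stopping time $\tau$ with values in $\{1,2,\dots,\infty\}$, put $N_\nu:=(\tau-\nu+1)^+$. Lorden's delay is
\begin{equation}
\label{wadd}
\WADD{P_1}{\tau}:=\sup_{\nu\ge1}\,\esssup\,\E_\nu^{P_1}[N_\nu\mid\mc{F}_{\nu-1}].
\end{equation}
For $\alpha\in(0,1)$, the tests with false alarm rate at most $\alpha$ form the class $\mc{C}_\alpha:=\{\tau:\E_\infty[\tau]\ge1/\alpha\}$, and the minimax delay is
\begin{equation}
V_\alpha:=\inf_{\tau\in\mc{C}_\alpha}\,\sup_{P_1\in\mc{P}_1}\WADD{P_1}{\tau}.
\end{equation}

Let $\kappa_0(\lambda):=\ln\E^{P_0}[e^{\lambda X}]$. As in \cite{lv}, we assume that $\lambda^*$ solves $\kappa_0'(\lambda^*)=\eta$. (A solution exists exactly when $\eta$ lies below the right endpoint of the support of $P_0$.) Define
\begin{align}
dP_1^*(x)&:=e^{\lambda^*x-\kappa_0(\lambda^*)}\,dP_0(x),\\
I&:=\lambda^*\eta-\kappa_0(\lambda^*),
\end{align}
and write $\Prob_\nu^*$ and $\E_\nu^*$ when the post-change distribution is $P_1^*$. The log-likelihood ratios are
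\begin{equation}
Z_i:=\lambda^*X_i-\kappa_0(\lambda^*),\qquad S_{k,t}:=\sum_{i=k}^{t}Z_i,
\end{equation}
where empty sums are zero. The test of \cite{lv} is
\begin{equation}
\tau_b:=\inf\Big\{t\ge1:\max_{1\le k\le t}S_{k,t}\ge b\Big\}.
\end{equation}

\section{Main Results}

\subsection{Asymptotic Minimax Optimality}

The following is \cite[Thm.~III.1]{lv}, with explicit error terms added.

\begin{theorem}
\label{main}
Let $\alpha\in(0,1)$ and $b=|\ln\alpha|$. Then $\tau_b\in\mc{C}_\alpha$ and
\begin{equation}
\label{sandwich}
\frac{b-\ln b}{I+1/b}\le V_\alpha\le\sup_{P_1\in\mc{P}_1}\WADD{P_1}{\tau_b}\le\frac{b+\lambda^*}{I}.
\end{equation}
In particular, as $\alpha\to0$, the test $\tau_b$ is asymptotically minimax and
\begin{equation}
V_\alpha=\frac{|\ln\alpha|}{\lambda^*\eta-\kappa_0(\lambda^*)}\,(1+o(1)).
\end{equation}
\end{theorem}

\begin{proof}
The mean of $P_1^*$ is $\kappa_0'(\lambda^*)=\eta$. Thus $P_1^*\in\mc{P}_1$, $P_1^*\ne P_0$, and $I=D(P_1^*\|P_0)>0$. Since $\kappa_0$ is convex and $\kappa_0'(0)=\mu_0<\eta$, we have $\lambda^*>0$. It follows that $\kappa_0(\lambda^*)\ge0$ and $Z_i\le\lambda^*$. It also follows that the post-change drift
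\[
m(P_1):=\lambda^*\E^{P_1}[X]-\kappa_0(\lambda^*)
\]
is at least $I$ on $\mc{P}_1$, with equality at $P_1^*$.

We use three elementary identities for a stopping time $\tau$. First, the event $\{\tau\ge\nu\}$ belongs to $\mc{F}_{\nu-1}$, on which $\Prob_\nu^*$ and $\Prob_\infty$ agree. Hence
\begin{equation}
\label{tail}
q_\nu:=\Prob_\nu^*\{\tau\ge\nu\}\quad\text{satisfies}\quad\sum_{\nu\ge1}q_\nu=\E_\infty[\tau].
\end{equation}
Second, $d\Prob_\nu^*/d\Prob_\infty=e^{S_{\nu,t}}$ on $\mc{F}_t$. Summing over the events $\{\tau=t\}$ gives, for $\mc{F}_\tau$-measurable $Y\ge0$,
\begin{equation}
\label{com}
\E_\infty[Ye^{S_{\nu,\tau}};\tau<\infty]=\E_\nu^*[Y;\tau<\infty].
\end{equation}
Third, if $\tau$ is bounded, then $S_{\nu,\tau}=\sum_{i\ge\nu}Z_i\mathbf{1}_{\{\tau\ge i\}}$ is a finite sum. Each $Z_i$ is independent of $\mc{F}_{i-1}$, which contains $\{\tau\ge i\}$, so we get Wald's identity
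\begin{equation}
\label{waldid}
\E_\nu^{P_1}[S_{\nu,\tau}\mid\mc{F}_{\nu-1}]=m(P_1)\,\E_\nu^{P_1}[N_\nu\mid\mc{F}_{\nu-1}].
\end{equation}

\emph{Step 1: Lower bound.}
Let $\tau$ be a bounded stopping time with $\WADD{P_1^*}{\tau}\le d<\infty$, and let $\varepsilon>0$. Whenever $q_\nu>0$, we have $\E_\nu^*[N_\nu\mid\tau\ge\nu]\le d$, and so
\begin{align}
\E_\infty[e^{-\varepsilon N_\nu};\tau\ge\nu]
&\stackrel{(a)}{=}q_\nu\,\E_\nu^*[e^{-S_{\nu,\tau}-\varepsilon N_\nu}\mid\tau\ge\nu]\nonumber\\
&\stackrel{(b)}{\ge}q_\nu\,e^{-(I+\varepsilon)d}.
\label{key}
\end{align}
Here (a) is \eqref{com}, and (b) is Jensen's inequality followed by \eqref{waldid}. Now sum over $\nu$. As $\nu$ runs from $1$ to $\tau$, the delay $N_\nu$ takes each of the values $\tau,\dots,1$ once. By \eqref{tail},
\begin{equation}
\label{converse}
e^{-(I+\varepsilon)d}\,\E_\infty[\tau]\le\E_\infty\Big[\sum_{j=1}^{\tau}e^{-\varepsilon j}\Big]\le\frac1\varepsilon.
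\end{equation}
This extends to unbounded $\tau$ by monotone convergence, because replacing $\tau$ by $\tau\wedge n$ does not increase the delay. If $\tau\in\mc{C}_\alpha$, then $\E_\infty[\tau]\ge e^b$, and the choice $\varepsilon=1/b$ gives $(I+1/b)\,d\ge b-\ln b$. Since $P_1^*\in\mc{P}_1$, this proves the first inequality in \eqref{sandwich}.

\emph{Step 2: False alarms.}
Take $\tau=\tau_b$. We may assume that $\tau<\infty$ almost surely under $\Prob_\infty$, since otherwise $\E_\infty[\tau]=\infty$. At the alarm, $S_{\nu,\tau}\ge b$ for some $\nu\le\tau$. By \eqref{com} and \eqref{tail},
\begin{equation}
e^b\le\sum_{\nu\ge1}\E_\infty[e^{S_{\nu,\tau}};\nu\le\tau<\infty]\le\sum_{\nu\ge1}q_\nu=\E_\infty[\tau].
\end{equation}
Thus $\tau_b\in\mc{C}_\alpha$, which gives the second inequality in \eqref{sandwich}.

\emph{Step 3: Delay.}
Take $\tau=\tau_b\wedge n$ and any $P_1\in\mc{P}_1$. We have $S_{\nu,t}<b$ for all $t<\tau_b$, and $Z_i\le\lambda^*$, so $S_{\nu,\tau}\le b+\lambda^*$. Since $m(P_1)\ge I$, identity \eqref{waldid} gives
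\begin{equation}
I\,\E_\nu^{P_1}[N_\nu\mid\mc{F}_{\nu-1}]\le b+\lambda^*.
\end{equation}
Letting $n\to\infty$ proves the last inequality in \eqref{sandwich}. Finally, both ends of \eqref{sandwich} are $(b/I)(1+o(1))$ as $b\to\infty$.
\end{proof}

\begin{remark}
We have taken $X_\nu$ to be the first post-change observation, as in \cite{lorden,lv2}. The text of \cite{lv} starts the change at $X_{\nu+1}$, which amounts to putting $\E_{\nu+1}^{P_1}$ in \eqref{wadd}. The asymptotic statement also holds under that reading. The upper bound grows by at most $1$, because $N_\nu\le N_{\nu+1}+1$. The lower bound is unchanged: \eqref{key} holds with $\E_{\nu+1}^*$ and $S_{\nu+1,\tau}$ in its middle term, because $N_{\nu+1}\le N_\nu$.
\end{remark}

\subsection{Optimality Within an Additive Constant}

The proof of the main theorem is now complete. The two ends of \eqref{sandwich} differ by $O(\ln b)$, and we can reduce this gap to a constant by replacing the discount $e^{-\varepsilon N_\nu}$ with the square root of the likelihood ratio. Let
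\begin{equation}
\rho:=\E_\infty[e^{Z_1/2}],\qquad C:=\frac{1+\rho}{1-\rho}.
\end{equation}
Here $\rho<1$, because $e^{Z_1}$ has mean one and is not constant under $\Prob_\infty$.

\begin{theorem}
\label{second}
Let $\alpha\in(0,1)$ and $b=|\ln\alpha|$. Then $V_\alpha\ge(b-\ln C)/I$, and hence
\begin{equation}
0\le\sup_{P_1\in\mc{P}_1}\WADD{P_1}{\tau_b}-V_\alpha\le\frac{\lambda^*+\ln C}{I}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau$ be bounded with $\WADD{P_1^*}{\tau}\le d$, and put $H:=\sum_{\nu=1}^{\tau}e^{S_{\nu,\tau}/2}$. As in \eqref{key},
\begin{equation}
\E_\infty[H]=\sum_{\nu\ge1}\E_\nu^*[e^{-S_{\nu,\tau}/2};\tau\ge\nu]\ge e^{-Id/2}\,\E_\infty[\tau].
\end{equation}
For $j\le k$, the $(j,k)$ term in the expansion of $\E_\infty[H^2]$ is
\begin{align}
&\E_\infty[e^{S_{j,k-1}/2}\,e^{S_{k,\tau}};\tau\ge k]\nonumber\\
&\qquad\stackrel{(a)}{=}\E_\infty[e^{S_{j,k-1}/2};\tau\ge k]\nonumber\\
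&\qquad\le\E_\infty[e^{S_{j,k-1}/2};\tau\ge j]\stackrel{(b)}{=}q_j\,\rho^{k-j}.
\end{align}
Equality (a) follows from \eqref{com} and the agreement of $\Prob_k^*$ with $\Prob_\infty$ on $\mc{F}_{k-1}$. Equality (b) holds because $S_{j,k-1}$ is independent of $\mc{F}_{j-1}$. Summing over all pairs and using $1+2\sum_{r\ge1}\rho^r=C$, we obtain $\E_\infty[H^2]\le C\,\E_\infty[\tau]$. Since $(\E_\infty[H])^2\le\E_\infty[H^2]$,
\begin{equation}
\E_\infty[\tau]\le Ce^{Id}.
\end{equation}
Truncation extends this to all $\tau$, as in Step~1. For $\tau\in\mc{C}_\alpha$ it gives $Id\ge b-\ln C$. The second claim follows from \eqref{sandwich}.
\end{proof}

\begin{remark}
A bounded gap can also be obtained from the exact optimality of CUSUM \cite{moustakides} and classical estimates of its run lengths. What Theorem~\ref{second} adds is an elementary derivation with an explicit constant.
\end{remark}

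\section{Discussion}

Steps 2 and 3 are standard. Step~2 is the usual bound through the Shiryaev--Roberts statistic $\sum_{\nu\le t}e^{S_{\nu,t}}$ (see \cite{pollak87}). Step~3 is Wald's identity with a bounded overshoot, as in \cite[Thm.~III.6]{lv2} and \cite[Lemma~10]{ram}. Because $Z_i$ is affine in $X_i$, the constraint on the mean is already a uniform bound on the drift. This is why neither the KL minimization nor weak stochastic boundedness is needed. The boundedness and continuity of densities, which are used in the proof in \cite{lv}, are not needed either.

The main saving is in Step~1. The window method of \cite{lai,ram} shows that the delay is large with high probability at a specially chosen change-point. To do so it selects a window length, a window and a cutoff for the likelihood ratio, and then controls two error terms, one of them by a limit theorem. Theorem~\ref{main} concerns only the mean delay, and \eqref{key} bounds that mean directly, at every change-point. The two displays \eqref{key} and \eqref{converse} replace the whole construction. Apart from Jensen's inequality, they use only the three identities that Steps 2 and 3 already require.

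Step~1 is not specific to changes in the mean. It uses only the bound $\E_\nu^*[N_\nu\mid\tau\ge\nu]\le d$, so it applies to Pollak's conditional delay \cite{pollak85} as well as to Lorden's. It also applies to any pair $(P_0,P_1)$ with $I=D(P_1\|P_0)<\infty$, on taking $Z_i=\ln(dP_1/dP_0)(X_i)$. The only change is that (a) in \eqref{key} becomes ``$\ge$'' if the likelihood ratio can vanish. Thus \eqref{converse} recovers the lower bounds of Lorden and Lai for i.i.d.\ observations. Applied to each member of a pre-change class, it also recovers \cite[Thm.~1]{ram}.

\end{document}
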